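# The worst-case Pareto frontier of sparse plus low-rank matrix embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse-plus-low-rank matrix embedding (SLME) replaces a dense matrix $A\in\mathbb R^{m\times n}$ by a surrogate $S+L$ that costs $\|S\|_0+(m+n)\operatorname{rank}(L)$ stored values. With a budget of $\theta mn$ values, thresholding guarantees a relative squared error of $1-\theta$, and Hadamard matrices show that this is tight for one greedy step. We ask what can be guaranteed at larger budgets, and which matrices are the hardest to compress.

For ranks $o(\min\{m,n\})$, we show that the worst-case frontier is the value of a scalar game and is attained by a parameter-free rank-one algorithm. For $\theta\le0.36$ it equals $1-\theta/(1-\ln^22)$. For nonnegative matrices we obtain a closed form for $\theta\le0.24$. With unrestricted rank, we determine the frontier of square matrices up to constants in the exponent, and sharply at high accuracy. Every large square matrix can be approximated to relative error $\epsilon$ while saving a fraction $(1+o(1))\big(\ln\ln(1/\epsilon)/\ln(1/\epsilon)\big)^2$ of its values, and no larger saving can be guaranteed.

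**Keywords.** sparse plus low-rank, Pareto frontier, minimax approximation, least trimmed squares, matrix rigidity

## 1 Introduction

A sparse-plus-low-rank decomposition can serve as a cheap substitute for a dense matrix even when its components have no meaning of their own. Tefagh, Jhanwar, and Zarepisheh [15] formalized this use as SLME, motivated by the nonnegative dose-influence matrices of radiotherapy. Their object of study is the Pareto frontier between the error $\|A-S-L\|_{\mathrm F}^2$ and the representation cost

$$\operatorname{cost}(S,L)=\|S\|_0+(m+n)\operatorname{rank}(L).$$

Their guarantee for arbitrary inputs rests on a baseline: the largest $\theta mn$ entries carry at least a fraction $\theta$ of $\|A\|_{\mathrm F}^2$. A Hadamard matrix meets this bound at the budget $m+n$ of one iteration, which suggests that only structured inputs can do better.

We show that at larger budgets *every* matrix does better. With a third of the dense storage, the baseline leaves $66.7\%$ of the squared norm. The true worst case for large matrices and small rank is $35.8\%$. The extremal matrices are not Hadamard matrices. They have independent entries with density $e^{|a|-1}$ on $1-\ln2\le|a|\le1$. Table 1 summarizes the results, with $p=\min\{m,n\}$.

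| Representation | Small $\theta$ | $\theta\to1$ |
|---|---|---|
| Sparse only (baseline) | $1-\theta$ | $1-\theta$ |
| Rank at most $r$, $1\le r=o(p)$ | $1-\theta/(1-\ln^22)$ | $\sim(1-\theta)^3$ |
| The same, for nonnegative $A$ | $1-2\sqrt\theta+O(\theta)$ | $\sim(1-\theta)^3/4$ |
| Any rank, $m=n$ | $1-\Theta(\theta)$ | $(1-\theta)^{(1+o(1))/\sqrt{1-\theta}}$ |

*Table 1. Worst-case relative squared error at cost $\theta mn$, as $p\to\infty$.*

**Contributions.**

- *Methodological.* We reduce the worst-case frontier for ranks $o(p)$ to a scalar game (Theorem 4.3). We solve the game on an initial range of budgets and asymptotically near full storage (Theorems 4.4–4.6).
- *Algorithmic.* We give a deterministic algorithm that attains this frontier at all budgets in one run, using rank one. For $\theta\le0.36$ its guarantee improves the baseline by the optimal factor $1/(1-\ln^22)=1.9247\ldots$
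- *Theoretical.* For unrestricted rank, we show that the baseline is tight up to a constant at small budgets (Theorem 5.2). We also find the exact asymptotic saving at high accuracy (Theorem 5.5).

Section 2 reviews earlier bounds and the tools we use. Section 3 formulates the problem. Section 4 treats small rank, Section 5 treats unrestricted rank, and Section 6 lists what remains open.

## 2 Background and benchmark bounds

### 2.1 Earlier worst-case results

**Greedy embedding.** The R-Trust algorithm of [15] repeatedly removes from the residual either its leading singular triplet or its $m+n$ largest entries, whichever carries more energy. Besides the baseline, [15] proves that the first iteration removes a fraction $1/\sqrt p$ of the squared norm of a nonnegative matrix. For a row-sparse variant, Szolnoky [13] gives lower bounds on the frontier of a given matrix.

**Matrix rigidity.** Valiant [16] showed that $(n-r)^2$ entries of a generic $n\times n$ matrix must be changed to reduce its rank to $r$. An exact representation of rank $r$ therefore costs at least $n^2+r^2$, and nothing can be saved at zero error. Random binary matrices are rigid over the reals [9], while Walsh–Hadamard matrices are not [2]. Rigidity can drop in a limit in which the two components diverge [7, 14], and Section 5.2 uses a limit of this kind.

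**Universal approximation.** Akçakaya and Tarokh [1] and Mulayoff and Michaeli [8] bound how well all vectors can be sparsely approximated in a fixed redundant dictionary. The idea that the choice of support buys precision appears in their work. Zhang and Saab [19] give worst-case lower bounds for quantized-plus-low-rank approximation with a low-rank part of bounded norm. In SLME the factors are unbounded and must be paid for. To our knowledge, its worst-case frontier has not been determined before.

### 2.2 Tools

Besides Hoeffding's inequality and lemma, we use three standard results.

**Sign patterns** (Warren [18]). If $N\ge d$, then $N$ real polynomials of degree at most two in $d$ variables take at most $(8eN/d)^d$ sign vectors at points where none of them vanishes. For its use with low-rank matrices and bounded losses, see Srebro, Alon, and Jaakkola [12].

**Minimax theorem** (see [5]). A zero-sum game with continuous payoff on a product of compact intervals has a value, and both players have optimal mixed strategies.

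**Dudley's inequality** [17, Theorem 8.1.6]. Let $\mathcal K=-\mathcal K$ be a set of unit vectors with covering numbers $N(u)$, and let $a$ have independent uniform signs. There is an absolute constant $C$ such that, with probability at least $1-2e^{-y}$,

$$\sup_{x\in\mathcal K}\langle a,x\rangle\le C\Big(\int_0^2\sqrt{\ln N(u)}\,du+\sqrt y\Big).$$

## 3 Worst-case matrix embedding

**Minimax formulation.** For $1\le r\le p$ and $0\le\theta\le1$, define

$$\mathcal E_r(\theta)=\sup_{A\ne0}\ \inf\left\{\frac{\|A-S-L\|_{\mathrm F}^2}{\|A\|_{\mathrm F}^2}:\ \operatorname{cost}(S,L)\le\theta mn,\ \operatorname{rank}(L)\le r\right\}.$$

Let $\mathcal E_r^+$ be the same supremum over entrywise nonnegative $A$, and let $\mathcal E=\mathcal E_p$. SLME is posed in [15] with $r\ll p$, while $\mathcal E$ places no restriction on the rank.

**Example 3.1** (R-Trust can stay on the baseline). Let $A$ be a Hadamard matrix of order $n\ge2$ whose rows are scaled by weights $1+\delta>w_1>\dots>w_n\ge1$. Its $2n$ largest entries form the first two rows and carry energy $n(w_1^2+w_2^2)$. This exceeds $\sigma_1(A)^2=nw_1^2$, and the same comparison holds after these rows are removed. R-Trust therefore stores two rows per iteration. At cost $\theta n^2$, its relative squared error is at least $(1-\theta)/(1+\delta)^2$.

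Yet subtracting from each row its more frequent value gives an exact representation of cost at most $n^2/2+2n$.

**Relation to a scalar game.** The example suggests shifting the entries before thresholding them. Write $\phi_\lambda(x)=\min\{x^2,\lambda\}$ and $\phi=\phi_1$. Entrywise minimization gives

$$\min_S\ \big(\|A-S-L\|_{\mathrm F}^2+\lambda\|S\|_0\big)=\sum_{i,j}\phi_\lambda(a_{ij}-L_{ij}).\tag{3.1}$$

Call a pair $(\theta,\beta)$ of nonnegative numbers *admissible* if some probability measure $\rho$ of shifts satisfies

$$\int\phi(a-c)\,d\rho(c)\le\theta+\beta a^2\qquad\text{for all }a\in\mathbb R.\tag{3.2}$$

Let $F(\theta)$ be the infimum of the admissible $\beta$. Define $F_+(\theta)$ in the same way, requiring (3.2) only for $a\ge0$. The pair $(0,1)$ is admissible, and mixing measures shows that admissible pairs form a convex set. Hence $F$ and $F_+$ are nonincreasing, convex, and continuous on $(0,1)$.

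The opposing player chooses a law $\mu$ for $a$, supported in $[0,\infty)$ in the nonnegative case. Put $h_\mu(c)=\mathbb E_\mu\phi(a-c)$. Integrating (3.2) shows that every admissible pair satisfies

$$\inf_c h_\mu(c)\le\theta+\beta\,\mathbb E_\mu a^2.\tag{3.3}$$

## 4 The frontier for small rank

We first give an algorithm that realizes every admissible pair. We then show that no rank $o(p)$ does better, and finally solve the game.

### 4.1 Shift-Trim

Transposing if necessary, assume $n=p$. For the $i$th row $a_i$ and $s=0,\dots,n$, let

$$f_i(s)=\min\{\|a_i-c\mathbf 1-y\|_2^2:\ c\in\mathbb R,\ \|y\|_0\le s\}.$$

This is univariate least trimmed squares [10]. For fixed $c$, the entries best left uncorrected are the $n-s$ nearest to $c$, and they are consecutive in sorted order. Sliding windows therefore give all the values $f_i(s)$ in $O(n^2)$ operations.

Let $\hat f_i$ be the lower convex envelope of $f_i$ on $[0,n]$. Algorithm 1 divides the budget among the rows in order of slope, as in classical bit allocation [11]. Shifting before sparsifying is also used in distributed mean estimation [6]. What is new here is the optimal guarantee.

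> **Algorithm 1** (Shift-Trim)
>
> 1. Compute every $f_i$ and $\hat f_i$. Set $s_i\gets0$ for all $i$, and record this state.
> 2. While some $s_i<n$, choose such a row whose envelope has the smallest right slope at $s_i$. Advance $s_i$ to the next vertex of $\hat f_i$, and record the change.
> 3. A state represents $L=c\mathbf 1^T$ and the matrix $S$ with rows $y_i$, where $(c_i,y_i)$ attains $f_i(s_i)$.

The whole run takes $O(mn(p+\log m))$ operations.

**Proposition 4.1.** *Let $(\theta,\beta)$ be admissible, with $\theta\le1$. Some state of Algorithm 1 satisfies*

$$\|S\|_0\le\theta mn+p,\qquad\|A-S-L\|_{\mathrm F}^2\le\beta\|A\|_{\mathrm F}^2.$$

*For nonnegative $A$, admissibility on $a\ge0$ suffices. Hence $\mathcal E_r(\theta)\le F(\theta-3/p)$ and $\mathcal E_r^+(\theta)\le F_+(\theta-3/p)$ for $\theta\ge3/p$.*

*Proof.* Apply (3.2) to each $a_{ij}/\sqrt\lambda$ and sum over $j$. By (3.1),

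$$\min_s\,\big(f_i(s)+\lambda s\big)=\min_c\sum_j\phi_\lambda(a_{ij}-c)\le\lambda\theta n+\beta\|a_i\|_2^2.$$

This holds for $\lambda>0$, and trivially for $\lambda=0$. Taking $-\lambda$ to be a slope of $\hat f_i$ at $\theta n$ gives $\hat f_i(\theta n)\le\beta\|a_i\|_2^2$.

Segments are taken in order of slope, so each state minimizes $\sum_i\hat f_i(x_i)$ over real $x_i\in[0,n]$ with $\sum_ix_i\le\sum_is_i$. Also $f_i=\hat f_i$ at vertices. The first state with $\sum_is_i\ge\theta mn$ therefore has error at most $\sum_i\hat f_i(\theta n)\le\beta\|A\|_{\mathrm F}^2$. It overshoots $\theta mn$ by at most $p$. The last claim follows from $m+n+p\le3mn/p$. ∎

### 4.2 Optimality

Throughout the rest of this section, let $D=r(m+n)\ln(ep/r)$. Note that $D=o(mn)$ when $r=o(p)$.

**Lemma 4.2.** *For each $T>0$ there is a set $\mathcal N\subset[-T,T]^{m\times n}$ of at most $e^{5D}$ matrices with the following property. For all $A\in[-T,T]^{m\times n}$, all $S$, all $L$ of rank at most $r$, and $0<\lambda\le4$,*

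$$\|A-S-L\|_{\mathrm F}^2+\lambda\|S\|_0\ \ge\ \min_{B\in\mathcal N}\sum_{i,j}\phi_\lambda(a_{ij}-B_{ij})-4TD.$$

*Proof.* Write $L=HW$, using $d=r(m+n)$ variables, so that $rmn/p\le d\le2mn$. Let $\bar L$ be $L$ with its entries clipped to $[-T,T]$. Put $Q=\lceil2p/r\rceil$, and consider the $mnQ\ge d$ polynomials

$$(HW)_{ij}+T-2Tk/Q,\qquad1\le k\le Q.$$

Their signs determine every $\bar L_{ij}$ to within $2T/Q\le Tr/p$. By Warren's theorem there are at most $(24e(p/r)^2)^d\le e^{5D}$ strict sign vectors. Put one clipped matrix into $\mathcal N$ for each.

If no polynomial vanishes at $(H,W)$, then $\bar L$ is within $mn\cdot Tr/p\le TD$ of $\mathcal N$ in the entrywise $\ell_1$-norm. By density, this holds for all $(H,W)$. Clipping does not increase $|a_{ij}-L_{ij}|$, and $\phi_\lambda$ is $4$-Lipschitz. The claim now follows from (3.1). ∎

**Theorem 4.3** (limiting frontier). *Fix $0<\theta<1$. If $p\to\infty$ and $1\le r=o(p)$, then, for any aspect ratio,*

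$$\mathcal E_r(\theta)\to F(\theta)\qquad\text{and}\qquad\mathcal E_r^+(\theta)\to F_+(\theta).$$

*Proof.* The upper bounds follow from Proposition 4.1 and continuity.

For the lower bound, let $0<\beta<F(\theta)$ and $T=\beta^{-1/2}$. Inequality (3.2) is automatic for $|a|>T$, so every $\rho$ violates it somewhere in $[-T,T]$. The minimax theorem gives $\delta>0$ and a law $\mu$ on $[-T,T]$ such that

$$\mathbb E_\mu\big[\phi(a-c)-\theta-\beta a^2\big]\ge\delta\qquad\text{for all }|c|\le T.$$

Draw the entries of $A$ independently from $\mu$. For fixed $B\in\mathcal N$, Hoeffding's inequality gives

$$\sum_{i,j}\phi(a_{ij}-B_{ij})>\theta mn+\beta\|A\|_{\mathrm F}^2+\delta mn/2$$

except with probability $e^{-\delta^2mn/8}$. Since $D=o(mn)$, for large $p$ some $A$ satisfies this for all $B\in\mathcal N$. Lemma 4.2 then gives $\|A-S-L\|_{\mathrm F}^2>\beta\|A\|_{\mathrm F}^2$ whenever $\|S\|_0\le\theta mn$ and $\operatorname{rank}(L)\le r$.

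For $F_+$, restrict $a$ to $[0,T]$ in the same argument. ∎

### 4.3 Solving the game

Put $b=\ln2$ and $\kappa=1-b^2=0.5195\ldots$ Write $x_+=\max\{x,0\}$, and let $\delta_c$ be the unit mass at $c$. The function $\psi(x)=(1+x)^2-1$ satisfies

$$\psi(x)e^x=(x^2e^x)',\qquad\text{and hence}\qquad\int_0^z\psi(z-y)e^{-y}\,dy=z^2.\tag{4.1}$$

This identity is the reason that the optimal strategies have exponential densities.

**Theorem 4.4** (arbitrary matrices). *For $0\le\theta\le0.7\kappa=0.3636\ldots$,*

$$F(\theta)=1-\frac{\theta}{1-\ln^22}.$$

*Proof. Lower bound.* Let $\mu_*$ have density $e^{|a|-1}$ on $1-b\le|a|\le1$. It is a symmetric probability law with $\mathbb E|a|=b$ and $\mathbb Ea^2=\kappa$. We claim that

$$h_{\mu_*}(c)\ge\kappa\qquad\text{for all }c.\tag{4.2}$$

By symmetry, take $c\ge0$. If $c\le b$, the truncation in $\phi(a-c)$ affects exactly the points $a=-1+y$ with $0\le y<c$. By (4.1),

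$$h_{\mu_*}(c)=\kappa+c^2-\int_0^c\psi(c-y)e^{-y}\,dy=\kappa.$$

If $c\ge b$, then $h_{\mu_*}(c)=\frac12+\frac12\mathbb E\phi(|a|-c)$. On $[b,1]$ the expectation equals $\mathbb E(|a|-c)^2$, which increases because $\mathbb E|a|=b$. For $c\ge1$ the integrand is nondecreasing in $c$. This proves (4.2), and (3.3) gives $F(\theta)\ge1-\theta/\kappa$.

*Upper bound.* Let

$$\omega=(1-b)\delta_b+\tfrac b2\,e^c\,\mathbf 1_{[0,b]}(c)\,dc.$$

This measure has mass $1-b/2$ and second moment $b(1-b)$. Put $J(a)=\int((a+c)^2-1)_+\,d\omega(c)$. For $z=a+b-1\ge0$, identity (4.1) gives

$$J(a)=(1-b)\psi(z)+\tfrac b2\big(2z^2-(a-1)_+^2\big)=a^2-(1-b)^2-\tfrac b2(a-1)_+^2.$$

For $0\le a<1-b$ the last expression is negative, so it is still a lower bound on $J(a)$.

Let $t=\theta/\kappa\le0.7$ and $w=1-t(2-b)$. Since $0.7(2-5b/6)<1$, we have $w\ge tb/6$. Take $\rho=t\omega+t\check\omega+w\delta_0$, where $\check\omega$ is the reflection of $\omega$. This is a symmetric probability measure. For $0\le a\le2$ we have $(a-1)_+^2\le\frac13(a^2-1)_+$, and so

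$$\begin{aligned}\int\phi(a-c)\,d\rho&\le a^2+2tb(1-b)-tJ(a)-w(a^2-1)_+\\&\le(1-t)a^2+t\big(2b(1-b)+(1-b)^2\big)=(1-t)a^2+\theta.\end{aligned}$$

For $a>2$ the last expression exceeds $1$. By symmetry, $(\theta,1-t)$ is admissible. ∎

The next result covers the class that contains dose-influence matrices.

**Theorem 4.5** (nonnegative matrices). *For $0<s\le\ln2$,*

$$F_+\left(\frac{s(2e^s-s-2)}{1+2se^s}\right)=\frac1{1+2se^s}.$$

*This determines $F_+$ on $(0,0.24]$, and $F_+(\theta)=1-2\sqrt\theta+O(\theta)$ as $\theta\to0$.*

*Proof.* Denote the argument and the claimed value by $\theta$ and $\beta$, and put $t=1-\beta$.

*Upper bound.* The measure

$$\rho=\frac t2\Big(\delta_0+e^{-c}\,\mathbf 1_{[0,s]}(c)\,dc+\frac{(1+s)e^{-s}}s\,\delta_s\Big)$$

has mass $1$, mean $t/2$, and second moment $\theta$. Thus (3.2) is equivalent to

$$\int((a-c)^2-1)_+\,d\rho(c)\ge t(a^2-a).$$

This is trivial for $0\le a\le1$. For $a=1+z$ with $0\le z\le s$, identity (4.1) shows that the left side is $\frac t2(\psi(z)+z^2)=t(a^2-a)$. For $a\ge1+s$, the left side of (3.2) equals $1$ and the right side increases. So (3.2) holds for all $a\ge0$.

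*Lower bound.* Let $\mu=e^{-s}\delta_0+e^{a-1-s}\mathbf 1_{[1,1+s]}(a)\,da$. This law has mean $s$ and variance $v=1-e^{-s}$. We check that $h_\mu(c)\ge v$ in four ranges.

- For $c\le0$, the continuous part alone contributes $v$.
- For $0\le c\le s$, identity (4.1) gives $h_\mu(c)=e^{-s}c^2+v+e^{-s}\int_0^c\psi(y-c)e^y\,dy=v$.
- For $s\le c\le1$, nothing is truncated, so $h_\mu(c)$ is at least the variance.
- For $c\ge1$, the atom contributes $e^{-s}$, which is at least $v$ because $s\le\ln2$.

Direct substitution gives $v=\theta+\beta(s^2+v)$. By (3.3), no smaller $\beta$ is admissible.

Finally, $\theta$ is continuous in $s$ and equals $0.2401\ldots$ at $s=\ln2$. The expansion follows from $\theta=s^2+O(s^3)$ and $\beta=1-2s+O(s^2)$. ∎

**Theorem 4.6** (cubic law). *For all $\theta\in[0,1]$ and $0<u\le1$,*

$$F(\theta)\ge(1-\theta)^3,\qquad F(1-u+u^3/5)\le u^3.$$

*As $\theta\to1$, we have $F(\theta)\sim(1-\theta)^3$ and $F_+(\theta)\sim(1-\theta)^3/4$.*

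*Proof.* The function $1-\phi(x)=(1-x^2)_+$ has integral $4/3$ and second moment $4/15$. For the uniform laws on $[-T,T]$ and $[0,T]$, inequality (3.3) gives, respectively,

$$1-\theta\le\frac2{3T}+\frac{\beta T^2}3,\qquad1-\theta\le\frac4{3T}+\frac{\beta T^2}3.$$

Minimizing over $T$ yields $F(\theta)\ge(1-\theta)^3$ and $F_+(\theta)\ge(1-\theta)^3/4$.

For the upper bounds, let $\rho$ have density $(1-u^2c^2)/Z$ on $[-1/u,1/u]$, or on $[-1,1/u]$ in the nonnegative case. Here $Z$ is the normalizing constant. For every permitted $a$ and every $|x|\le1$, the density at $a-x$ is at least $(1-u^2(a-x)^2)/Z$. Hence

$$1-\int\phi(a-c)\,d\rho\ge\frac4{3Z}\Big(1-\frac{u^2}5-u^2a^2\Big).$$

In the first case $4/(3Z)=u$, which gives the stated bound. In the second case $4/(3Z)\sim2u$ as $u\to0$. This gives a continuous family of admissible pairs with $1-\theta\sim2u$ and $\beta\sim2u^3$. ∎

At relative error $\epsilon$, the guaranteed fractional saving therefore lies between $\epsilon^{2/3}-\epsilon^2/5$ and $\epsilon^{2/3}$ in the limit. Thresholding guarantees only $\epsilon^2$.

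### 4.4 Vanishing budgets

The constant in Theorem 4.4 remains exact far below the scale $mn$. For fixed $r$, the next result applies as soon as the budget is much larger than $(m+n)\ln p$.

**Proposition 4.7.** *Let $p\to\infty$, and let $r\ge1$ and $\theta\le0.7\kappa$ vary so that $D=o(\theta mn)$. Then $1-\mathcal E_r(\theta)=(1+o(1))\,\theta/\kappa$.*

*Proof.* Since $D\ge mn/p$, we have $1/p=o(\theta)$. Proposition 4.1 and Theorem 4.4 give the lower bound on $1-\mathcal E_r(\theta)$.

For the converse, put $\eta=\sqrt{D/(\theta mn)}\to0$ and $\lambda=1+3\eta$. Let $a\sim\mu_*$ and $|c|\le1$. Concavity in $\lambda$ gives

$$\phi_\lambda(a-c)\ge(1-\eta)\phi(a-c)+\eta(a-c)^2.$$

By (4.2), the variable $X=a^2-\phi_\lambda(a-c)$ has mean at most $-\eta c^2$. Also $|X|\le4|c|$, so Hoeffding's lemma gives $\mathbb Ee^{\eta X/8}\le1$.

Draw the entries of $A$ independently from $\mu_*$, and take $\mathcal N$ with $T=1$. By Markov's inequality and a union bound, with probability at least $1-e^{-D}$,

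$$\sum_{i,j}\big(a_{ij}^2-\phi_\lambda(a_{ij}-B_{ij})\big)\le48D/\eta\qquad\text{for all }B\in\mathcal N.$$

On this event, Lemma 4.2 shows that every feasible pair satisfies

$$\|A\|_{\mathrm F}^2-\|A-S-L\|_{\mathrm F}^2\le\lambda\theta mn+48D/\eta+4D=(1+o(1))\theta mn.$$

The claim follows because $\|A\|_{\mathrm F}^2/(mn)\to\kappa$ in probability. ∎

## 5 The frontier for unrestricted rank

We now allow any division of the budget. At small budgets this changes the worst-case gain by at most a constant factor. Near full storage it makes the error smaller than every power of $1-\theta$.

### 5.1 Small budgets

A union bound over the supports of $S$ would lose a factor $\ln(1/\theta)$. We avoid the loss by a random restriction in the style of Clarkson and Shor [3]. The packing estimate below adapts a sampling argument of Dudley [4]. As in [15], $\mathcal P_\Omega$ keeps the entries in $\Omega$ and sets the others to zero.

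**Lemma 5.1.** *Let $A$ have independent uniform signs. Fix a set of positions $\Omega$ and $r\ge1$, and let*

$$G_r(\Omega)=\sup_{\operatorname{rank}(L)\le r}\ \sum_{(i,j)\in\Omega}\big(2a_{ij}L_{ij}-L_{ij}^2\big).$$

*There is an absolute constant $C_1$ such that $\mathbb E\,e^{G_r(\Omega)/C_1}\le e^{2r(m+n)}$.*

*Proof.* We may assume $\Omega\ne\emptyset$. Put $d=r(m+n)$. Let $\mathcal K$ be the set of matrices $\mathcal P_\Omega(L)$ with $\operatorname{rank}(L)\le r$ and $\|\mathcal P_\Omega(L)\|_{\mathrm F}=1$. Optimizing over the scale of $L$ gives $G_r(\Omega)=\sup_{X\in\mathcal K}\langle A,X\rangle^2$.

Take $M\ge2$ points of $\mathcal K$ at mutual distances at least $u$, where $0<u\le2$. A Gaussian linear functional gives two of them the same sign with probability at most $1-u/\pi$. By a union bound, some $k=\max\{d,\lceil2\pi\ln M/u\rceil\}$ functionals give the points distinct strict sign vectors.

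These functionals are quadratic in the factors of $L$, so Warren's theorem gives $M\le(8ek/d)^d$. With $x=(\ln M)/d$, this implies

$$e^x\le8e(1+2\pi x/u)\le(32\pi e/u)\,e^{x/2}.$$

Thus $M\le(300/u)^{2d}$. By Dudley's inequality, $G_r(\Omega)\le C_0(d+y)$ with probability at least $1-2e^{-y}$, for an absolute constant $C_0$. Integrating this tail gives $\mathbb Ee^{G_r(\Omega)/(2C_0)}\le3e^{d/2}\le e^{2d}$. ∎

**Theorem 5.2.** *There is an absolute constant $C$ such that, for all $m$ and $n$, some $A\in\{-1,1\}^{m\times n}$ satisfies*

$$\|A-S-L\|_{\mathrm F}^2\ge mn-C\operatorname{cost}(S,L)\qquad\text{for all }S,L.$$

*In particular, $\mathcal E(\theta)\ge1-C\theta$.*

*Proof.* Let $\Omega$ be a uniformly random set of positions. By Lemma 5.1, the quantity

$$\sum_{r=1}^pe^{-3r(m+n)}\,\mathbb E_\Omega\,e^{G_r(\Omega)/C_1}$$

has mean less than $1$ over $A$. Fix an $A$ for which it is at most $1$.

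The claim is clear for $L=0$. Let $L$ have rank $r\ge1$, let $\nu=\|S\|_0$, and let $\Gamma$ be the sum of $2a_{ij}L_{ij}-L_{ij}^2$ outside $\operatorname{supp}(S)$. Then $\|A-S-L\|_{\mathrm F}^2\ge mn-\nu-\Gamma$.

The set $\Omega$ avoids $\operatorname{supp}(S)$ with probability $2^{-\nu}$. Given this event, the same sum over $\Omega$ has mean $\Gamma/2$. Jensen's inequality gives

$$2^{-\nu}e^{\Gamma/(2C_1)}\le\mathbb E_\Omega\,e^{G_r(\Omega)/C_1}\le e^{3r(m+n)}.$$

Hence $\Gamma\le6C_1\operatorname{cost}(S,L)$. ∎

### 5.2 High accuracy

A matrix of rank $r$ costs $r(m+n)$ values but has only $r(m+n)-r^2$ degrees of freedom. To overcome this deficit, we make $q$ parameters fit $q+1$ entries. They fit $q$ entries exactly, and the choice of those entries encodes the digits of one more.

Fix integers $q\ge1$ and $M\ge2$, and put $N=q(2M+1)+1$. In an index set of size $n_0\ge N$, single out $N$ *control* indices. Label one of them $*$ and the others $(s,j)$, where $1\le s\le q$ and $-M\le j\le M$. Define $V\in\mathbb R^{n_0\times q}$ and $v\in\mathbb R^{n_0}$ by

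$$V_{(s,j)}=e_s^T,\qquad v_{(s,j)}=-2j,\qquad V_*=(M^{-1},\dots,M^{-q}).$$

All other rows of $V$ and entries of $v$ are zero. Define $U$ and $u$ in the same way for an index set of size $m_0\ge N$.

**Lemma 5.3.** *For every $Z\in[-1,1]^{m_0\times n_0}$ there are $X\in\mathbb R^{m_0\times q}$ and $Y\in\mathbb R^{n_0\times q}$ such that*

$$XV^T+UY^T+\mathbf 1v^T+u\mathbf 1^T$$

*is within $2M^{-q}$ of $Z$ in at least $(q+1)(m_0+n_0)-q^2-2N$ positions.*

*Proof.* Consider a noncontrol row $z$ of $Z$, and let $x$ be the corresponding row of $X$. The approximation equals $x_s-2j$ in column $(s,j)$ and $\sum_sM^{-s}x_s$ in column $*$. It does not depend on $Y$.

Start from $\zeta_0=z_*$. For $s=1,\dots,q$, let $j_s$ be an integer nearest to $M^s\zeta_{s-1}/2$, and put

$$x_s=z_{(s,j_s)}+2j_s,\qquad\zeta_s=\zeta_{s-1}-M^{-s}x_s.$$

If $|\zeta_{s-1}|\le2M^{1-s}$, then $|j_s|\le M$ and $|M^s\zeta_{s-1}-x_s|\le2$, so $|\zeta_s|\le2M^{-s}$. By induction, the columns $(s,j_s)$ are fitted exactly and column $*$ is fitted to within $2M^{-q}$.

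Treat each noncontrol column in the same way, using its row of $Y$. Together, these choices fit $(q+1)(m_0+n_0-2N)$ distinct positions.

It remains to use the control rows of $X$ and $Y$. Let $I$ be the set of control labels and $I_0=\{(s,0):1\le s\le q\}$. Both $U$ and $V$ restrict to the identity on $I_0$. Set the rows of $Y$ in $I_0$ to zero, and choose the rows of $X$ in $I$ to fit $I\times I_0$ exactly. Then choose the rows of $Y$ in $I\setminus I_0$ to fit $I_0\times(I\setminus I_0)$ exactly. This adds $2Nq-q^2$ positions. ∎

Applying the lemma separately to $g^2$ blocks could require rank of order $g^2q$. Rank $gq+2$ suffices if we give up the diagonal blocks.

**Proposition 5.4.** *Let $g\ge2$ be an integer with $gN\le p$. For every $A\in[-1,1]^{m\times n}$, some $L$ of rank at most $gq+2$ is within $3M^{-q}$ of $A$ in at least*

$$(g-1)(q+1)(m+n)-g^2(q^2+2N)$$

*positions.*

*Proof.* Divide the rows and the columns into $g$ groups each, all of size at least $N$. Let $\mathbf U$ and $\mathbf V$ be block diagonal, with the matrices $U_k$ and $V_k$ of the groups as blocks. Stack their offset vectors into $\mathbf u$ and $\mathbf v$.

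For $k\ne k'$, apply Lemma 5.3 to block $(k,k')$ of $A$, and call the resulting matrices $X_{kk'}$ and $Y_{k'k}$. Assemble these into $\mathbf X\in\mathbb R^{m\times gq}$ and $\mathbf Y\in\mathbb R^{n\times gq}$, with zero diagonal blocks. Put

$$L=\tau(\mathbf U+\mathbf X/\tau)(\mathbf V+\mathbf Y/\tau)^T+\mathbf 1\mathbf v^T+\mathbf u\mathbf 1^T.$$

This matrix has rank at most $gq+2$. The term $\tau\mathbf U\mathbf V^T$ vanishes outside the diagonal blocks. Each off-diagonal block of $L$ is therefore the approximation from Lemma 5.3 plus a block of $\mathbf X\mathbf Y^T/\tau$. For large $\tau$, the entries of the latter are at most $M^{-q}$ in magnitude. Summing the counts over $k\ne k'$ completes the proof. ∎

Let $\Delta(\epsilon)$ be the number of values that can always be saved at relative error $\epsilon$:

$$\Delta(\epsilon)=mn-\max_A\ \min\{\operatorname{cost}(S,L):\ \|A-S-L\|_{\mathrm F}\le\epsilon\|A\|_{\mathrm F}\}.$$

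**Theorem 5.5** (sharp saving). *Put $\ell=\ln(1/\epsilon)$. As $\epsilon\to0$, uniformly over shapes with $p\ge\ell^3$ and bounded aspect ratio,*

$$\Delta(\epsilon)=(1+o(1))\left(\frac{m+n}2\cdot\frac{\ln\ell}\ell\right)^2.$$

*The same holds if $A$ is restricted to nonnegative matrices.*

*Proof. Lower bound.* Take $M=\lfloor\ell/\ln^2\ell\rfloor$, and let $q$ be the least integer with $3\ell^2M^{-q}\le\epsilon$. Then $q\sim\ell/\ln\ell$, $N=o(q^2)$, and $q^3=o(p)$. Put $g=\lfloor(m+n)/(2q^2)\rfloor$. Then $q=o(g)$, and $gN\le p$ for small $\epsilon$.

Scale $A\ne0$ so that $\|A\|_{\mathrm F}^2=mn/\ell^4$. At most $mn/\ell^4$ entries exceed $1$ in magnitude. Obtain $L$ from Proposition 5.4 after replacing those entries by zero. Let $S$ equal $A-L$ at the replaced positions and at the unfitted positions, and zero elsewhere.

The error is at most $3M^{-q}\sqrt{mn}\le\epsilon\|A\|_{\mathrm F}$. The saving is

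$$mn-\operatorname{cost}(S,L)\ge(g-q-3)(m+n)-g^2(q^2+2N)-\frac{mn}{\ell^4}=(1-o(1))\frac{(m+n)^2}{4q^2}.$$

*Upper bound.* Put $Q=\lfloor1/(\epsilon\ell^2)\rfloor$, so that $\ln Q\sim\ell$. Draw $A$ uniformly from $\{1,\dots,Q\}^{m\times n}$. Say that $L$ *matches* position $(i,j)$ if $|a_{ij}-L_{ij}|<1/2$.

A matrix of rank $r\ge1$ can be written as $HW$, with an identity matrix in some $r$ columns of $W$. This leaves $d=r(m+n-r)\ge n$ variables, and there are at most $2^d$ choices of the columns.

Fix the columns and a set of $K\ge d$ positions. At these positions, consider the $KQ$ polynomials $(HW)_{ij}-k-\frac12$ with $1\le k\le Q$. If $HW$ matches all $K$ positions, then none of the polynomials vanishes, and their signs determine $A$ there. By Warren's theorem, the probability that some matrix of rank $r$ has $K$ matches is at most

$$\binom{mn}K2^d\Big(\frac{8eKQ}d\Big)^dQ^{-K}\le\Big(\frac{16e^2mn}K\Big)^KQ^{d-K}\le\exp\Big(K(\ln\ell+5)+\frac{mn}\ell-(K-d)\ln Q\Big).$$

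Here we used $(eK/d)^d\le e^K$, and then $\ln x\le x$ with $x=mn/(K\ell)$.

This probability is at most $e^{-2K}$ for every pair $(r,K)$ that violates

$$(K-d)\ln Q\le K(\ln\ell+7)+mn/\ell.\tag{5.1}$$

A violating pair has $r\le d<K$, and $\sum_{K\ge1}Ke^{-2K}<1$. Hence there is an $A$ for which the rank $r$ and the number of matches $K$ of every $L$ satisfy (5.1). This includes $L=0$, which has no matches. Rearranging (5.1) gives

$$K\le(1+\gamma)d+O(mn/\ell^2),\qquad\text{where }\gamma\sim\ln\ell/\ell\text{ does not depend on }L.$$

Now suppose that $\|A-S-L\|_{\mathrm F}\le\epsilon\|A\|_{\mathrm F}$, which is at most $\sqrt{mn}/\ell^2$. Then at most $4mn/\ell^4$ positions outside $\operatorname{supp}(S)$ are unmatched. Therefore

$$\begin{aligned}mn-\operatorname{cost}(S,L)&\le K+4mn/\ell^4-r(m+n)\\&\le\gamma r(m+n)-r^2+O(mn/\ell^2)\\&\le\gamma^2(m+n)^2/4+O(mn/\ell^2).\end{aligned}$$

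The last term is of lower order. The matrix $A$ is nonnegative, which also proves the final assertion. ∎

**Corollary 5.6** (the whole frontier). *Let $m=n$. For every $0<\theta<1$ and all $n\ge n_0(\theta)$,*

$$\ln\frac1{\mathcal E(\theta)}=\Theta\left(\frac\theta{\sqrt{1-\theta}}\,\ln\frac e{1-\theta}\right),$$

*with absolute implied constants. Moreover, for such $n$,*

$$\mathcal E(\theta)=(1-\theta)^{(1+o(1))/\sqrt{1-\theta}}\qquad\text{as }\theta\to1.$$

*Proof.* Fix $\alpha>0$ and set $\epsilon^2=(1-\theta)^{\alpha/\sqrt{1-\theta}}$. As $\theta\to1$, Theorem 5.5 gives $\Delta(\epsilon)\sim(1-\theta)n^2/\alpha^2$. For $\theta$ close to $1$, it follows that $\mathcal E(\theta)\le\epsilon^2$ if $\alpha<1$, and $\mathcal E(\theta)\ge\epsilon^2$ if $\alpha>1$. This proves the second claim, and the first claim near $\theta=1$.

Near $\theta=0$, Theorem 5.2 and thresholding give $1-C\theta\le\mathcal E(\theta)\le1-\theta+n^{-2}$. Monotonicity of $\mathcal E$ covers the remaining compact interval. ∎

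**Remark 5.7** (role of the cost model). The SLME cost counts stored values, and hence multiplications in a matrix-vector product. It does not count the positions of the nonzeros or the precision of the values. The saving in Theorem 5.5 comes from the positions, so it is not a saving in bits. The theorem also measures how unstable Valiant's exact bound is: the guaranteed saving is zero at $\epsilon=0$, but tends to zero only at a polylogarithmic rate.

## 6 Conclusion

We determined how well SLME can compress a matrix about which nothing is known. For ranks $o(p)$, one rank-one term achieves everything that can be guaranteed. It multiplies the baseline gain by $1/(1-\ln^22)$ at small budgets, and it turns the linear error near full storage into a cubic one. R-Trust can miss this improvement entirely, while the better of its output and that of Shift-Trim is minimax optimal in the limit. Rank proportional to the dimension gives a further, superpolynomial improvement at high accuracy.

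These are worst-case statements, and we have not tested Shift-Trim on clinical matrices. Three questions remain open: closed forms for $F$ and $F_+$ beyond the ranges of Theorems 4.4 and 4.5, the best constant in Theorem 5.2, and the analogue of Theorem 5.5 for unbounded aspect ratios.
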